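# Sharp Communication Lower Bounds for MTTKRP without the Atomicity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known communication lower bounds for the matricized-tensor times Khatri-Rao product (MTTKRP) apply to a prescribed set of arithmetic operations. We prove bounds for all algorithms built from twice continuously differentiable operations, including those that use distributivity, cancellation, or fast matrix multiplication. Consider an $N$-way tensor with $I$ entries and large dimensions, $N\ge3$, and a fast memory of size $M$. For rank $R$ up to an explicit constant times $M^{1-1/N}$, the optimal sequential cost is $I+(1+o(1))(N-1)^{N-1}IR^N/M^{N-1}$. In the corresponding parallel regime, we determine the optimal cost to within $(N-1)R$ words per processor. For every rank, algorithms that only add and multiply must move at least $(1-M^{-1/N})NIR/M^{1-1/N}$ words, and this leading constant is attained for large $R$.

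## I. Introduction

The CP decomposition is a standard low-rank model for multidimensional data [2]. The time needed to fit it is dominated by MTTKRP, whose speed depends in turn on how much data it moves through the memory hierarchy and between processors.

Ballard, Knight, and Rouse [1, Theorem 4.1] showed that a sequential rank-$R$ MTTKRP on an $N$-way tensor with $I$ entries requires

$$\frac{1}{3^{2-1/N}}\,\frac{NIR}{M^{1-1/N}}-M \tag{1}$$

loads and stores, and they proved companion bounds for parallel machines. These results assume that the algorithm is *atomic*: each of the $IR$ terms is formed by one indivisible $N$-ary multiplication. Common implementations share partial products or partial sums [3], [4], and so violate this assumption. Whether distributivity or Strassen-like cancellation can reduce communication was left open in [1].

Our goal is to remove the assumption and to find the exact leading constants. The main contributions are to

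- prove sequential and parallel lower bounds that do not prescribe the arithmetic (Theorems 4.1 and 4.3);
- raise the leading constant of (1) by the factor $3^{2-1/N}$ and extend it to all algorithms that only add and multiply, with a parallel analogue (Theorems 4.2 and 4.4);
- show that the bounds are attained, including their constants, in explicit parameter ranges, and that some restriction on the arithmetic is necessary at large rank (Sections V and VI).

Section III reviews earlier work, and Section VII states what remains open.

## II. Preliminaries

### A. CP Decomposition

Let $N\ge2$, $\mathcal J=[I_1]\times\cdots\times[I_N]$, and $I=|\mathcal J|$. Factor matrices $A^{(k)}\in\mathbb R^{I_k\times R}$, $k\in[N]$, define the CP tensor

$$[\![A]\!](\mathbf i)=\sum_{r\in[R]}\prod_{k\in[N]}A^{(k)}(i_k,r),\qquad \mathbf i\in\mathcal J .$$

For $S\subseteq\mathcal J$, let $J_S(A)$ be the Jacobian of the entries of $[\![A]\!]$ indexed by $S$ with respect to all factor entries. Define

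$$\operatorname{rk}_R(S)=\max_A\ \operatorname{rank}J_S(A).$$

The maximum is attained for all $A$ outside a proper algebraic subset.

### B. MTTKRP

Fix a mode $n$. Given $\mathcal X\in\mathbb R^{\mathcal J}$ and the matrices $A^{(k)}$, $k\ne n$, the MTTKRP is the $I_n\times R$ matrix

$$B(j,r)=\sum_{\mathbf i:\ i_n=j}\mathcal X(\mathbf i)\prod_{k\ne n}A^{(k)}(i_k,r). \tag{2}$$

**Definition 2.1.** An *MTTKRP algorithm* is a straight-line program on real words that computes (2) on a nonempty open set of inputs. An operation may apply any function of any number of words, provided that the function is $C^2$ near the arguments it receives.

Subtraction, division, and recomputation are allowed. A branching program is covered by restricting it to a path that is followed on an open set. Smoothness rules out packing several real numbers into one word.

For large ranks we also use a narrower class.

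**Definition 2.2.** An MTTKRP algorithm is *columnwise* if its operations can be labeled by columns $r\in[R]$ so that the following hold.

1. The operands of an operation labeled $r$ are entries of column $r$ of the factor matrices, results of operations labeled $r$, and at most one tensor entry.
2. Each output $B(j,r)$ is the result of an operation labeled $r$.
3. For each $(\mathbf i,r)$, exactly one operation labeled $r$ has $\mathcal X(\mathbf i)$ as an operand.

We call the $IR$ operations in item 3 *tensor operations*. A *word of column $r$* is a factor entry in that column or the result of an operation labeled $r$.

A *semiring algorithm* uses only binary additions and multiplications of two or more operands, with no constants. Adding to an accumulator that is still zero counts as a copy. This class contains the atomic algorithms and the methods of [3], [4] with classical matrix multiplication. Lemma 4.5 shows that semiring algorithms are columnwise.

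### C. Computation Models

*Sequential model.* Operations act on a fast memory of $M$ words. The inputs start, and the outputs end, in an unbounded slow memory. The cost $W$ is the number of loads and stores. Allowing data to start and end in fast memory lowers our bounds by at most $2M$.

*Parallel model.* There are $P\le I$ processors with unbounded local memories. Each input entry starts on one processor, and each output entry ends on one processor. The *volume* $V$ is the total number of words sent. Some processor receives at least $V/P$ words, so $V/P$ bounds the bandwidth cost from below even when sends and receives overlap.

## III. Related Work

### A. Communication Lower Bounds

Cutting an execution into segments goes back to Hong and Kung [5] and Irony, Toledo, and Tiskin [6]. The proof of (1) combines this idea with inequalities for projections of the iteration space [7]. Sharp constants for classical matrix multiplication appear in [8] for the sequential case and in [9] for the parallel case.

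Two papers strengthen [1] directly. Ballard and Rouse [10] use convex optimization to extend its parallel bound to tensors with unequal dimensions. Ziogas et al. [11] obtain the bound $3IR/M^{2/3}$ for $N=3$, for the computation graph of a Khatri-Rao product followed by a contraction. Both prescribe the arithmetic. The leading constant in our Theorem 4.2 agrees with [8] at $N=2$ and with [11] at $N=3$.

Abelson [12] bounded two-party communication with smooth messages by the rank of a mixed Hessian; see also [13], [14]. Lemma 4.4 builds on his idea. Applying a two-party bound to each processor would count every message twice, and we recover this factor of two from the linearity of MTTKRP in the tensor. Gupta, Suomela, and Vahidi [15] prove an algorithm-independent bound $\Omega(\min\{d\sqrt n,n\})$ for multiplying $n\times d$ by $d\times n$ matrices on $n$ machines. That result is a matrix counterpart of Theorem 4.3, up to constant factors.

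The function $\operatorname{rk}_R$ is the rank function of the algebraic matroid of a secant variety of the Segre variety. Mohammadi, Sidman, and Theran [16] study when such matroids are matroid unions. Lemma 4.2 adapts the stationarity argument of Blomenhofer and Casarotti [17], who build on work of Ådlandsvik and Nenashev. Their argument uses an irreducible group representation, whereas an arbitrary set of tensor entries retains only a diagonal action. Lemma 4.5 uses standard reasoning about monotone circuits, as in [18]. We prove all of these lemmas in full.

### B. Algorithms for MTTKRP

MTTKRP can be computed by forming the Khatri-Rao product and multiplying matrices [3], or by contracting groups of modes in stages [4]. The blocked sequential algorithm of [1] holds a subtensor in fast memory and costs about $I+(N+1)IR/M^{1-1/N}$. Our sequential algorithm holds blocks of the factor matrices instead, in the manner of the resident-block matrix algorithms discussed in [8]. For parallel upper bounds we use the algorithms of [1] unchanged.

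## IV. Lower Bounds

### A. Preliminary Lemmas

Lemmas 4.1–4.3 bound $\operatorname{rk}_R(S)$ in terms of $|S|$. Lemma 4.4 converts these ranks into communication, and Lemma 4.5 treats semiring algorithms.

For real $1\le s\le I$, define

$$\mu(s)=\min\Big\{1+\sum_{k}(x_k-1)\ :\ x_k\in[1,I_k],\ \prod_kx_k\ge s\Big\},$$

where the $x_k$ are real, and

$$\varphi(s)=R\,\min\Big\{\mu(s),\ \frac{s}{R+\mu(s)}\Big\}.$$

If every $I_k\ge s^{1/N}$, the AM–GM inequality shows that $\mu(s)$ equals

$$\mu_0(s)=N(s^{1/N}-1)+1 .$$

**Lemma 4.1.** If $S\subseteq\mathcal J$ and $|S|\le s$, then $\operatorname{rk}_1(S)\ge|S|\,\mu(s)/s$.

*Proof.* Assume $S\ne\emptyset$. Let $U_0$ be the space of constant functions on $S$. For $k\ge1$, let $U_k$ be the space of functions on $S$ of the form $u_1(i_1)+\cdots+u_k(i_k)$. When $R=1$ and all factor entries equal 1, the column space of $J_S$ is $U_N$. Hence $\operatorname{rk}_1(S)\ge\dim U_N$.

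Put $x_k=1+\dim(U_k/U_{k-1})$, so that $\dim U_N=1+\sum_k(x_k-1)$. The indicator functions of the $I_k$ values of $i_k$ sum to a constant, so $1\le x_k\le I_k$.

Consider the points of $S$ with a given prefix $(i_1,\dots,i_{k-1})$, and suppose that $i_k$ takes $t\ge1$ values on them. The restrictions of $U_{k-1}$ and $U_k$ to these points have dimensions $1$ and $t$. Restriction cannot increase the dimension of the quotient, so $t\le x_k$. Counting prefixes one mode at a time gives $|S|\le\prod_kx_k$.

If $\prod_kx_k\ge s$, then $\dim U_N\ge\mu(s)$ and we are done. Otherwise, raise the $x_k$ one at a time, within their bounds, until their product is $s$. The quantity $1+\sum_j(x_j-1)$ is at least $x_k$, so multiplying $x_k$ by $\lambda\ge1$ multiplies it by at most $\lambda$. Therefore $\mu(s)\le(s/|S|)\dim U_N$. ∎

**Lemma 4.2.** Let $S\subseteq\mathcal J$ and $d_r=\operatorname{rk}_r(S)-\operatorname{rk}_{r-1}(S)$, where $\operatorname{rk}_0=0$. Then $d_1\ge d_2\ge\cdots\ge0$. If $r\ge1$ and $d_{r+1}=d_{r+2}$, then some $C\subseteq S$ satisfies

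$$\operatorname{rk}_r(S)=|C|+r\operatorname{rk}_1(S\setminus C).$$

*Proof.* For $a=(a_1,\dots,a_N)$ with $a_k\in\mathbb R^{I_k}$, let $T(a)\subseteq\mathbb R^S$ be the image of the differential of

$$a\mapsto\Big(\prod_ka_k(i_k)\Big)_{\mathbf i\in S}.$$

Call a family $a^0,a^1,\dots$ *generic* if all its coordinates are algebraically independent over $\mathbb Q$. Fix such a family, and write $T_j=T(a^j)$ and $T_Q=\sum_{j\in Q}T_j$. The minors of the Jacobian have integer coefficients, so $\dim T_Q=\operatorname{rk}_{|Q|}(S)$. For $0\notin Q$ it follows that

$$d_{|Q|+1}=\dim T_0-\dim(T_0\cap T_Q). \tag{3}$$

This proves the first assertion.

Suppose that $d_{r+1}=d_{r+2}$. By (3), $T_0\cap T_Q=T_0\cap T_{Q\cup\{j\}}$ whenever $Q$ consists of $r$ positive indices and $j>0$. Exchanging indices one at a time gives

$$K:=T_0\cap T_{\{r+1,\dots,2r\}}=T_0\cap T_{[r]}. \tag{4}$$

Let $c=(c_1,\dots,c_N)$ have nonzero rational entries, and put $D_c=\operatorname{diag}\big(\prod_kc_k(i_k)\big)_{\mathbf i\in S}$. Divide each of $a^1,\dots,a^r$ entrywise by $c$. The family remains generic, $K$ is unchanged, and $T_{[r]}$ becomes $D_c^{-1}T_{[r]}$. Applying (4) to the new family gives $D_cK\subseteq T_{[r]}$.

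The diagonal entries of $D_c$ are distinct monomials in $c$, so the matrices $D_c$ span all diagonal matrices. Thus, if a vector in $K$ is nonzero at $\mathbf i$, the coordinate vector $e_{\mathbf i}$ lies in $T_{[r]}$. With $C=\{\mathbf i\in S:e_{\mathbf i}\in T_{[r]}\}$, we have

$$K\subseteq\mathbb R^C\subseteq T_{[r]} .$$

Let $\pi$ be the coordinate projection onto $\mathbb R^{S\setminus C}$. If $y\in T_0$ and $\pi y\in\pi T_{[r]}$, then $y\in T_{[r]}+\mathbb R^C=T_{[r]}$. Hence $y\in K$ and $\pi y=0$. This shows that $\pi T_0\cap\pi T_{[r]}=0$.

By (3) for the set $S\setminus C$, its $(r+1)$st rank increment equals its first. All increments in between are then equal, so $\dim\pi T_{[r]}=r\operatorname{rk}_1(S\setminus C)$. Finally, $\dim T_{[r]}=|C|+\dim\pi T_{[r]}$. ∎

**Lemma 4.3.** If $S\subseteq\mathcal J$ and $|S|\le s$, then $\operatorname{rk}_R(S)\ge|S|\,\varphi(s)/s$.

*Proof.* Write $\mu=\mu(s)$. If $d_R\ge\mu$, then $\operatorname{rk}_R(S)\ge R\mu\ge\varphi(s)$.

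Otherwise $d_{R+1},d_{R+2},\dots$ is a nonincreasing sequence of nonnegative integers smaller than $\mu$. It can drop at most $d_{R+1}$ times, so $d_{r+1}=d_{r+2}$ for some $r$ with $R\le r\le R+\mu$. Since the increments are nonincreasing, Lemmas 4.2 and 4.1 give

$$\frac{\operatorname{rk}_R(S)}R\ge\frac{\operatorname{rk}_r(S)}r\ge\frac{|C|}{R+\mu}+|S\setminus C|\,\frac\mu s\ge|S|\min\Big\{\frac1{R+\mu},\frac\mu s\Big\}.\qquad∎$$

Enlarging the dimensions $I_k$ does not change $\operatorname{rk}_R(S)$. Lemmas 4.1 and 4.3 therefore also hold, for every $s\ge1$, with $\mu_0$ in place of $\mu$.

We treat both machine models through one abstraction. A *protocol* has finitely many parties. Party $p$ holds the tensor entries indexed by $S_p$, where the possibly empty sets $S_p$ partition $\mathcal J$. Each input factor entry is held by one party, and each output entry is assigned to one party. Let $o_p$ be the total number of factor and output entries of party $p$.

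The parties exchange real messages $m_1,\dots,m_V$. Message $e$ goes from a party $u(e)$ to a different party $v(e)$. It is a $C^2$ function of the sender's inputs and of the earlier messages that the sender received. Each output is a $C^2$ function of its party's inputs and received messages.

**Lemma 4.4.** Any protocol that computes (2) on a nonempty open set satisfies

$$V\ge\sum_p\max\{0,\ \operatorname{rk}_R(S_p)-o_p\}.$$

*Proof.* Introduce a free auxiliary matrix $A^{(n)}$, and give $A^{(n)}(j,r)$ to the party that outputs $B(j,r)$. Define

$$f=\sum_{j,r}A^{(n)}(j,r)B(j,r)=\langle\mathcal X,[\![A]\!]\rangle .$$

Let $x_p$ be the vector of tensor entries of party $p$. Let $\theta_p$ be the vector of its $o_p$ factor entries, including the auxiliary ones. Then

$$m_e=g_e(x_{u(e)},\theta_{u(e)},m),\qquad f=\sum_pf_p(x_p,\theta_p,m),$$

where $g_e$ involves only earlier messages received by $u(e)$, and $f_p$ involves only messages received by $p$.

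*Step 1: a local formula for the Hessian.* Set

$$L_p(x_p,\theta_p,m,\lambda)=f_p+\sum_{e:\,u(e)=p}\lambda_eg_e .$$

As in reverse-mode differentiation, define $\lambda_e=\partial L_{v(e)}/\partial m_e$, evaluated at the actual messages. The right side involves only $\lambda_{e'}$ with $e'>e$, so this recursion determines $\lambda$ as a $C^1$ function of the input.

At these values, $f=\sum_pL_p-\lambda^Tm$, and the partial derivatives of the right side with respect to $m$ and $\lambda$ vanish. The chain rule gives

$$\frac{\partial f}{\partial x_p}=\frac{\partial L_p}{\partial x_p}(x_p,\theta_p,m,\lambda). \tag{5}$$

Fix an input in the open set, and a value of $A^{(n)}$, at which every $J_{S_p}$ has maximal rank. At this point define three matrices with columns indexed by $S_p$:

$$\Phi_p=\frac{\partial^2L_p}{\partial\lambda\,\partial x_p},\qquad\Gamma_p=\frac{\partial^2L_p}{\partial m\,\partial x_p},\qquad\Theta_p=\frac{\partial^2L_p}{\partial\theta_p\,\partial x_p}.$$

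Row $e$ of $\Phi_p$ is zero unless $p$ sends message $e$. Row $e$ of $\Gamma_p$ is zero unless $p$ receives it.

Let $z$ be an input direction that leaves $x_p$ fixed, and let a dot denote the derivative along $z$. Differentiating (5) gives, for $\xi\in\mathbb R^{S_p}$,

$$D^2f[\xi,z]=(\Phi_p\xi)^T\dot\lambda+(\Gamma_p\xi)^T\dot m+(\Theta_p\xi)^T\dot\theta_p. \tag{6}$$

*Step 2: a bound for each party.* Define the subspaces $Y_p=\operatorname{im}\Phi_p$ and $Z_p=\Gamma_p(\ker\Phi_p)$ of $\mathbb R^V$. If $z$ changes only factor entries, the left side of (6) is $\xi^TJ_{S_p}z$. The common kernel of $\Phi_p$, $\Gamma_p$, and $\Theta_p$ therefore lies in $\ker J_{S_p}^T$. Comparing codimensions gives

$$\operatorname{rk}_R(S_p)\le\dim Y_p+\dim Z_p+o_p. \tag{7}$$

*Step 3: each message is counted once.* Call $e$ a *first position* of $Y_p$ if it is the first nonzero coordinate of some vector in $Y_p$. By Gaussian elimination, there are exactly $\dim Y_p$ first positions, and all are messages sent by $p$. Likewise, $Z_p$ has exactly $\dim Z_p$ *last positions*, all received by $p$. A message can thus be a first position only for its sender, and a last position only for its receiver.

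Suppose that $e$ is both, and let $q=u(e)$ and $p=v(e)$. There are then $\eta\in\mathbb R^{S_q}$ and $\xi\in\ker\Phi_p$ such that $e$ is the first nonzero coordinate of $\Phi_q\eta$ and the last nonzero coordinate of $\Gamma_p\xi$.

Since $q\ne p$, we may use the direction $z=\eta$ in (6). Along this direction,

$$\dot m_j=(\Phi_q\eta)_j+\sum_{j'<j}\frac{\partial g_j}{\partial m_{j'}}\,\dot m_{j'} .$$

By induction, $\dot m_j=0$ for $j<e$, and $\dot m_e=(\Phi_q\eta)_e$. Equation (6) becomes

$$D^2f[\xi,\eta]=(\Gamma_p\xi)^T\dot m=(\Gamma_p\xi)_e(\Phi_q\eta)_e\ne0 .$$

This is impossible, because $f$ is linear in $\mathcal X$. Hence $\sum_p(\dim Y_p+\dim Z_p)\le V$, and (7) completes the proof. ∎

**Lemma 4.5.** A semiring algorithm is columnwise once the instructions that contribute to no output are deleted.

*Proof.* Every value is a nonzero polynomial with nonnegative integer coefficients, and (2) holds as a polynomial identity. Suppose that a value $w$ contributes to $B(j,r)$. By induction along a path from $w$ to this output, there is a monomial $\nu$ such that $B(j,r)-\nu w$ has nonnegative coefficients. In particular, $w$ has degree at most one in $\mathcal X$, and all its factor variables belong to column $r$.

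No multiplication can therefore have two tensor operands. Nor can $w=\mathcal X(\mathbf i)+\mathcal X(\mathbf i')$ occur. Indeed, $\nu$ and $j$ determine the tensor index, so $\mathbf i=\mathbf i'$, and then $B(j,r)$ would have a coefficient of at least 2.

Every operation thus has at most one tensor entry among its operands. By induction, its result contains a factor variable, so it contributes to outputs in only one column. Label the operation with that column. Items 1 and 2 of Definition 2.2 follow.

At the all-ones input, the derivative of $\sum_jB(j,r)$ with respect to $\mathcal X(\mathbf i)$ equals 1. By the chain rule, each path from $\mathcal X(\mathbf i)$ to column $r$ of the output contributes at least 1 to this derivative. There is consequently exactly one such path, which proves item 3. ∎

### B. Memory-Dependent Lower Bounds

We turn the segments of a sequential execution into the parties of a protocol. Theorem 4.1 cuts the execution according to the tensor entries read and applies to all algorithms. Theorem 4.2 cuts it according to tensor operations and is the direct replacement for (1).

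**Theorem 4.1.** For every integer $1\le s\le I$, every sequential MTTKRP algorithm satisfies

$$W\ge I+\frac Is\big(\varphi(s)-M\big). \tag{8}$$

Moreover, if $b=\big\lceil\frac{M}{(N-1)R}\big\rceil+1$ satisfies $N(R+Nb)\le b^{N-1}$, then

$$W\ge I+\frac{IR}{b^{N-1}}. \tag{9}$$

*Proof.* The output depends on every tensor entry, so the input copy of each is loaded at least once. Call the earliest such load its *first load*. Cut the execution into $q=\lceil I/s\rceil$ consecutive segments, each containing at most $s$ first loads.

Make segment $t$ a party that holds the set $S_t$ of tensor entries first loaded in it. Add one party for slow memory, which holds all input factor entries and is assigned all outputs. The following messages, in program order, simulate the algorithm.

- A repeated load of the input copy of a tensor entry is a message from the segment that holds the entry. No message is needed within the same segment.
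- A load of a factor entry or of a previously stored word is a message from slow memory.
- A store is a message to slow memory.
- At each cut, the contents of fast memory are sent to the next segment.

First loads need no messages, so there are at most $W-I+M(q-1)$ messages. Each segment has $o_t=0$. Lemmas 4.4 and 4.3 give

$$W-I+M(q-1)\ge\sum_t\operatorname{rk}_R(S_t)\ge\frac{I\varphi(s)}s .$$

Since $q-1\le I/s$, this proves (8). The same proof applies with $\mu_0$ in place of $\mu$, for every integer $s\ge1$.

For (9), use that version with $s=b^N$. Here $\mu_0(s)=b+(N-1)(b-1)\le Nb$, so the hypothesis gives $\mu_0(R+\mu_0)\le s$. Hence

$$\varphi(s)-M=Rb+(N-1)R(b-1)-M\ge Rb.\qquad∎$$

**Theorem 4.2.** Let $M\ge12$. Every sequential columnwise algorithm, and hence every semiring algorithm, satisfies

$$W\ge\big(1-M^{-1/N}\big)\,\frac{NIR}{M^{1-1/N}}. \tag{10}$$

*Proof.* Define

$$h(x)=\frac{\mu_0(x)}x,\qquad\kappa(x)=-h'(x)=\frac{(N-1)(x^{1/N}-1)}{x^2},\qquad F=\frac1{\kappa(M)}.$$

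The quantity $N(M^{1/N}-1)$ decreases with $N$, so $h(M)\le(2\sqrt M-1)/M\le\frac12$. Also $\kappa(M)\le h(M)/M$, and therefore $F\ge2M$.

We first show that every positive integer $x$ satisfies

$$x+Fh(x)\ge M+Fh(M). \tag{11}$$

For $x=1$, this follows from $h(1)=1$ and $F(1-h(M))\ge M$. For $x\ge2$, we have

$$\kappa'(x)=(N-1)x^{-3}\big(2-(2-1/N)x^{1/N}\big)<0,$$

because $(2-1/N)(1+(\ln2)/N)>2$ for $N\ge2$. Thus $x+Fh(x)$ is convex on $[2,\infty)$. Its derivative vanishes at $M$, which proves (11).

Cut the execution into $q=\lceil IR/\lfloor F\rfloor\rceil$ segments, where segment $t$ contains $F_t$ tensor operations and $1\le F_t\le F$. Let $S_{t,r}$ index the tensor entries used by the operations labeled $r$ in segment $t$. Put $x_t=|\bigcup_rS_{t,r}|$.

Fix $r$. By Definition 2.2, the sets $S_{t,r}$ partition $\mathcal J$, and the operations labeled $r$ compute a rank-one MTTKRP. View them as a protocol in which segment $t$ holds $S_{t,r}$, and slow memory holds the factor entries and outputs. The messages are the loads and stores of words of column $r$, together with the words of column $r$ in fast memory at the cuts. By Lemmas 4.4 and 4.1, their number is at least

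$$\sum_t\operatorname{rk}_1(S_{t,r})\ge\sum_t|S_{t,r}|\,h(x_t).$$

In addition, each of the $x_t$ tensor entries used in segment $t$ is either loaded during that segment or present at its start. Tensor entries and words of different columns are disjoint classes of words, so these counts add. Using (11) and $F_t\le F$, we obtain

$$W+M(q-1)\ge\sum_t\big(x_t+F_th(x_t)\big)\ge\sum_t\frac{F_t}F\big(x_t+Fh(x_t)\big)\ge IR\Big(\frac MF+h(M)\Big).$$

Now $q-1\le IR/\lfloor F\rfloor$ and $1/\lfloor F\rfloor-1/F\le1/M^2$. Hence $W\ge IR\,(h(M)-1/M)$, which is (10). ∎

### C. Memory-Independent Lower Bounds

The parallel bounds follow the same division. The first makes no assumption about the balance of the work or of the factor matrices.

**Theorem 4.3.** Let $1\le s\le I$. Every parallel MTTKRP algorithm in which each processor starts with at most $s$ tensor entries satisfies

$$V\ge\frac{I\varphi(s)}s-R\sum_kI_k .$$

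In particular, if the tensor is evenly distributed and $\mu=\mu(I/P)$ satisfies $\mu(R+\mu)\le I/P$, then

$$\frac VP\ge R\,\mu(I/P)-\frac RP\sum_kI_k. \tag{12}$$

*Proof.* Take the processors as parties, so that $\sum_po_p=R\sum_kI_k$. Lemma 4.3 gives $\sum_p\operatorname{rk}_R(S_p)\ge I\varphi(s)/s$, and Lemma 4.4 gives the first bound. Under the additional hypothesis, $\varphi(I/P)=R\mu$. ∎

**Theorem 4.4.** Every parallel columnwise algorithm in which each processor performs $IR/P$ tensor operations satisfies

$$\frac VP\ge\min_{I/P\le x\le I}\Big(x+\frac{IR}P\,\frac{\mu(x)}x\Big)-\frac IP-\frac RP\sum_kI_k. \tag{13}$$

*Proof.* Let $S_{p,r}$ index the tensor entries that processor $p$ uses in operations labeled $r$. Put $x_p=|\bigcup_rS_{p,r}|$, so that $I/P\le x_p\le I$. Each tensor entry starts on one processor, so at least $\sum_px_p-I$ of the words sent are tensor entries.

For each $r$, the operations labeled $r$ form a rank-one protocol in which party $p$ holds $S_{p,r}$. By Lemmas 4.4 and 4.1, the number of words of column $r$ sent is at least

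$$\sum_p|S_{p,r}|\,\frac{\mu(x_p)}{x_p}-\sum_kI_k .$$

Adding these counts and using $\sum_r|S_{p,r}|=IR/P$ gives (13). ∎

## V. Algorithms

### A. Sequential Stationary Factor Algorithm

Fix a mode $\ell\ne n$. Divide $[R]$ into $\lceil R/\rho\rceil$ groups of at most $\rho$ columns. For $k\ne\ell$, divide $[I_k]$ into $\lceil I_k/b\rceil$ blocks of at most $b$ indices.

**Algorithm 1.** For each column group $T$ and each tuple of blocks $(E_k)_{k\ne\ell}$:

1. Load $A^{(k)}(E_k,T)$ for $k\ne\ell,n$. Load $B(E_n,T)$, or set it to zero on its first use.
2. For each $i_\ell\in[I_\ell]$:
   - load $A^{(\ell)}(i_\ell,T)$;
   - for each $(i_k)_{k\ne\ell}\in\prod_{k\ne\ell}E_k$, load $\mathcal X(\mathbf i)$ and add $\mathcal X(\mathbf i)\prod_{k\ne n}A^{(k)}(i_k,r)$ to $B(i_n,r)$ for all $r\in T$.
3. Store $B(E_n,T)$.

This algorithm is atomic. It holds $N-1$ matrix blocks, one further row, one tensor entry, and one product, so it fits in fast memory when

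$$\big((N-1)b+1\big)\rho+2\le M. \tag{14}$$

The tensor is read once per column group. For each column and each tuple of blocks, at most $I_\ell+Nb$ other words are moved. Therefore

$$W\le\Big\lceil\frac R\rho\Big\rceil I+R\,(I_\ell+Nb)\prod_{k\ne\ell}\Big\lceil\frac{I_k}b\Big\rceil. \tag{15}$$

For fixed $N$, the second term is $(1+o(1))IR/b^{N-1}$ when $\min_kI_k/b\to\infty$.

### B. Parallel Grid Algorithms

The general algorithm of [1, Algorithm 4] uses a grid with $P=P_0P_1\cdots P_N$. It divides the columns into $P_0$ parts and mode $k$ into $P_k$ parts. We assume that all divisions are even.

Each subtensor is all-gathered among $P_0$ processors. Each block of the $k$th matrix is all-gathered, or reduce-scattered when $k=n$, among $P/(P_0P_k)$ processors. Every processor therefore sends, and receives,

$$(P_0-1)\frac IP+\frac R{P_0}\sum_k\frac{I_k}{P_k}-\frac RP\sum_kI_k \tag{16}$$

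words. The case $P_0=1$ is the *stationary tensor algorithm*.

## VI. Discussion

### A. Sequential Case

**Theorem 6.1.** Fix $N$, let $M\to\infty$, and put $c_N=\big(N(N-1)^{N-1}\big)^{-1/N}$.

(a) Suppose that $N\ge3$, that $R\le cM^{1-1/N}$ for a constant $c<c_N$, and that $(R/M)\min_kI_k\to\infty$. The least cost over all MTTKRP algorithms is

$$I+(1+o(1))\,(N-1)^{N-1}\frac{IR^N}{M^{N-1}} .$$

(b) Suppose that $R/M^{1-1/N}\to\infty$ and $\min_kI_k/M^{1/N}\to\infty$. The least cost over columnwise, semiring, or atomic algorithms is

$$(1+o(1))\,\frac{NIR}{M^{1-1/N}} .$$

Algorithm 1 attains both.

*Proof.* (a) Put $\beta=M/((N-1)R)$, which tends to infinity. The integer $b$ of Theorem 4.1 satisfies $\beta\le b\le\beta+2$. Consequently,

$$\frac{N(R+Nb)}{b^{N-1}}\le\Big(\frac c{c_N}\Big)^N+\frac{N^2}{b^{N-2}}<1$$

for large $M$. Then (9) gives $W\ge I+(1-o(1))IR/\beta^{N-1}$.

For the upper bound, take $\rho=R$ and the block size $\lfloor(M-R-2)/((N-1)R)\rfloor=\beta+O(1)$. These satisfy (14), and (15) gives $W\le I+(1+o(1))IR/\beta^{N-1}$.

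(b) The lower bound is Theorem 4.2. For the upper bound, take $b=\lceil M^{1/N}\rceil$ and $\rho=\lfloor(M-2)/((N-1)b+1)\rfloor$. Then $\rho\sim M^{1-1/N}/(N-1)$ and $R/\rho\to\infty$. The two terms of (15) are asymptotic to $(N-1)IR/M^{1-1/N}$ and $IR/M^{1-1/N}$. ∎

The hypothesis of (9) admits substantial ranks. For $N=3$ and $M=2^{20}$, it holds for every $R\le4000$.

In the range of part (a), the bound (1) is smaller than $I$, so it says nothing about the traffic beyond one reading of the tensor. Part (a) determines that traffic. It is smaller than the corresponding traffic of the blocked algorithm of [1] by a factor of order $(M^{1-1/N}/R)^{N-1}$.

Part (b) cannot be extended to all algorithms.

**Fact 6.1.** Fix $N$ and $\varepsilon>0$. If $R=\lceil M^{1-1/N+\varepsilon}\rceil$ and every $I_k\ge R^6$, then some MTTKRP algorithm has $W=o(IR/M^{1-1/N})$ as $M\to\infty$.

*Proof.* By Coppersmith's theorem [19], for every $\eta>0$, a $d\times d$ matrix can be multiplied by a $d\times d^{1/6}$ matrix in $O(d^{2+\eta})$ arithmetic operations. Form the Khatri-Rao product in $O(RI/I_n)=O(I)$ operations. Then apply the theorem to $O(I/d^2)$ blocks of the matricized tensor, with $d=R^6$. Even with three words moved per operation, the cost is $O(IR^{6\eta})$. This is $o(IM^\varepsilon)$ for small $\eta$. ∎

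### B. Parallel Case

**Theorem 6.2.** Consider a grid as in Section V-B. Suppose that the side lengths $x_k=I_k/P_k$ attain the minimum defining $\mu=\mu(P_0I/P)$.

(a) Suppose that $P_0=1$ and $\mu(R+\mu)\le I/P$. Among all algorithms that start with an evenly distributed tensor, the stationary tensor algorithm is optimal to within $(N-1)R$ words per processor.

(b) Suppose that $x=P_0I/P$ attains the minimum in (13). Among columnwise algorithms that balance the tensor operations, the general algorithm is optimal to within $(N-1)R/P_0$ words per processor.

*Proof.* By hypothesis, $\sum_kI_k/P_k=\mu+N-1$. Substitute this in (16), and subtract (12) or (13). ∎

For cubical subtensors of side $b=(I/P)^{1/N}$, the condition in (a) holds when $N(R+Nb)\le b^{N-1}$. For $N\ge3$ and large $b$, this is asymptotically the entire range $NR\le(I/P)^{1-1/N}$ in which [1] selects the stationary tensor algorithm. That paper proves optimality among atomic algorithms up to a constant factor. Theorem 6.2 shows that no change of arithmetic improves even the leading term $NR(I/P)^{1/N}$.

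## VII. Conclusion

At small rank, the communication cost of MTTKRP on tensors of order at least three is governed by Jacobian ranks of the CP model. Atomic algorithms attain it with the correct leading constant, so distributivity and cancellation give no asymptotic saving. At large rank, atomic algorithms remain optimal among semiring algorithms, while fast matrix multiplication can do asymptotically better.

We have not determined the exact sequential constant throughout the range $R=\Theta(M^{1-1/N})$ above the threshold $c_NM^{1-1/N}$. Our bounds for arbitrary algorithms also do not give sharp constants for $N=2$.

## References

[1] G. Ballard, N. Knight, and K. Rouse, "Communication lower bounds for matricized tensor times Khatri-Rao product," IPDPS, 2018. arXiv:1708.07401.

[2] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Review* 51(3), 2009.

[3] B. W. Bader and T. G. Kolda, "Efficient MATLAB computations with sparse and factored tensors," *SIAM J. Sci. Comput.* 30(1), 2007.

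[4] A.-H. Phan, P. Tichavský, and A. Cichocki, "Fast alternating LS algorithms for high order CANDECOMP/PARAFAC tensor factorizations," *IEEE Trans. Signal Process.* 61(19), 2013.

[5] J. W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," STOC, 1981.

[6] D. Irony, S. Toledo, and A. Tiskin, "Communication lower bounds for distributed-memory matrix multiplication," *J. Parallel Distrib. Comput.* 64(9), 2004.

[7] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, "Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1," arXiv:1308.0068.

[8] T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn, "A tight I/O lower bound for matrix multiplication," arXiv:1702.02017.

[9] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, "Tight memory-independent parallel matrix multiplication communication lower bounds," SPAA, 2022. arXiv:2205.13407.

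[10] G. Ballard and K. Rouse, "General memory-independent lower bound for MTTKRP," SIAM Conference on Parallel Processing for Scientific Computing, 2020.

[11] A. N. Ziogas, G. Kwasniewski, T. Ben-Nun, T. Schneider, and T. Hoefler, "Deinsum: Practically I/O optimal multilinear algebra," SC, 2022. arXiv:2206.08301.

[12] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM* 27(2), 1980.

[13] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM* 40(5), 1993.

[14] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan, "Tight lower bounds for algebraic communication and applications," arXiv:2609.17082.

[15] C. Gupta, J. Suomela, and H. Vahidi, "Rectangular matrix multiplication in the low-bandwidth model," arXiv:2606.04652.

[16] F. Mohammadi, J. Sidman, and L. Theran, "Terracini matroids: algebraic matroids of secants and embedded joins," arXiv:2511.03389.

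[17] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

[18] M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings," *J. ACM* 29(3), 1982.

[19] D. Coppersmith, "Rapid multiplication of rectangular matrices," *SIAM J. Comput.* 11(3), 1982.
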